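# Pre-Additive Noise Models Extrapolate Without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study extrapolation in the pre-additive noise model $Y=g(WX+\eta)$, where the link $g$, the weights $W$ and the noise distribution are all unknown. Existing nonparametric guarantees, including those for engression, rely on a strictly monotone or injective link. We show that this requirement can be removed. For piecewise smooth, finite-to-one links of a scalar latent variable, two conditions suffice: no piece of the link is a translate of another, and the same holds for every constant-coefficient derivative of the true noise density. The conditional distributions on any open set of covariates then determine the link, the noise and the conditional distribution at every other covariate value. We prove that both conditions are also necessary for this guarantee. The noise condition holds for all analytic densities and for generic ones, and it is not imposed on the fitted model. Thus Gaussian noise permits extrapolation without monotonicity, whereas Laplace noise does not. The positive result extends to multivariate, non-injective links given by polynomials or neural networks.

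## 1 Introduction

Regression models are often queried at covariate values that were absent from training. With noise added to the response, the data say nothing about the regression function at such values. The situation changes when noise is added *before* the nonlinearity, because the response then depends on the link at arguments far from the observed covariates. Shen and Meinshausen [14] made this observation the basis of *engression*. They proved that a scalar pre-additive noise model extrapolates globally if its link is strictly monotone and its noise is unbounded. To our knowledge, it has remained open whether monotonicity can be dropped when the noise distribution is unknown.

**Motivating example.** Let $X$ be an administered dose, $X+\eta$ the effective dose and $Y=g(X+\eta)$ the response. Only low doses have been tested. We would like to know whether the response keeps rising at higher doses, or peaks and then declines. A monotonicity assumption excludes one of the two answers in advance.

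**Overview and main contributions.** We formalize the task (§2) and introduce one condition on the link and one on the noise (§3). Under these conditions, we prove that the model is identifiable from an arbitrarily small open set of covariates (Thm. 4.1) and extrapolates globally (Thm. 4.4). The link may have many turning points and kinks, and the fitted noise density is unrestricted.

We then show that neither condition can be weakened for a scalar latent variable (Thm. 4.7 and Prop. 4.8). This settles the scalar problem for piecewise regular links. Finally, we deduce that engression over compact model classes is consistent outside the training support (§5).

**Notation.** We write $g_\#f$ for the pushforward under $g$ of the signed measure $f(z)\,dz$. For a real polynomial $L$, the constant-coefficient operator $L(\partial)$ acts on distributions. For an open set $D$, we write
$$f\equiv h\ \text{ on }D\qquad\text{if}\qquad L(\partial)(f-h)=0\ \text{ on }D\ \text{ for some }L\neq0 .$$
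A product of nonzero polynomials is nonzero, so $\equiv$ is an equivalence relation that respects sums and restriction to open subsets.

## 2 Problem setting: Distributional extrapolation

**Observables.** We observe covariates $X\in\mathbb R^d$ and a response $Y\in\mathbb R^m$. At the population level, the data are the conditional distributions $\mathbb P_x$ of $Y$ given $X=x$, for $x$ in a nonempty open set $\mathcal X$.

**Task.** We want to determine $\mathbb P_x$ for $x\notin\mathcal X$. Two models *agree* on a set if they give the same $\mathbb P_x$ at each of its points. As in [14], extrapolation means that agreement with the true model on $\mathcal X$ forces agreement on $\mathbb R^d$.

## 3 Model: Pre-additive noise with a non-invertible link

A *model* is a triple $(g,W,p)$. It consists of a continuous link $g:\mathbb R^k\to\mathbb R^m$ with $k\ge1$, a matrix $W\in\mathbb R^{k\times d}$ of rank $k$, and a probability density $p$ on $\mathbb R^k$. It defines $\mathbb P_x$ as the law of
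$$g(Wx+\eta),\qquad \eta\sim p. \tag{3.1}$$

**Definition 3.1 (Admissible links).** A link $g$ is *piecewise regular* if there are at most countably many disjoint open sets $O_i$, covering $\mathbb R^k$ up to a null set, such that each $g|_{O_i}$ is a $C^\infty$ embedding and the family of images $g(O_i)$ is locally finite. It is *non-repeating* if, for every $\tau\ne0$, there is no nonempty open set on which $g(\cdot+\tau)=g$. A link with both properties is *admissible*, and so is any model with such a link.

**Definition 3.2 (Free noise).** A density $p$ is *free* if, for every $\tau\neq0$, there is no nonempty open set on which $p(\cdot+\tau)\equiv p$.

In words, $L(\partial)p$ is non-repeating for every $L\ne0$. Taking $\tau$ small shows that a free density satisfies
$$p\not\equiv0\quad\text{on every nonempty open set.} \tag{3.2}$$

**Proposition 3.3 (Scope of the conditions).**

(a) *A piecewise regular link is admissible if it is injective, real analytic, scalar with one turning point, or piecewise affine with pairwise distinct linear parts.*

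(b) *Every real analytic density on $\mathbb R^k$ is free. The densities that are not free form a meagre subset of the space of densities with the $L^1$ metric.*

Part (a) covers all nonconstant univariate polynomials and links such as $z+2\sin z$. Part (b) covers Gaussian, logistic and Student noise, as well as any noise with an independent nondegenerate Gaussian summand.

## 4 Theoretical results

Proofs are collected in Appx. A.

### 4.1 Identifiability

An affine change of the latent coordinates leaves (3.1) unchanged. Our main result says that there is no other ambiguity.

**Theorem 4.1 (Identifiability without invertibility).** *Let $(g,W,p)$ and $(\tilde g,\tilde W,\tilde p)$ be models, with latent dimensions $k$ and $\tilde k$, that agree on a nonempty open set $\mathcal X$. Assume:*

(i) **[admissibility]** *$g$ and $\tilde g$ are admissible;*

(ii) **[free noise]** *$p$ is free.*

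*Then $\tilde k=k$, and there are an invertible matrix $A$ and a vector $b$ such that*
$$\tilde W=AW,\qquad \tilde g(Az+b)=g(z)\quad\text{for all }z\in\mathbb R^k. \tag{4.1}$$
*Suppose in addition:*

(iii) **[tameness]** *$k=1$, or $g$ is injective, or $g$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$.*

*Then $\eta\sim p$ and $\tilde\eta\sim\tilde p$ satisfy*
$$\tilde\eta\overset{d}{=}A\eta+b. \tag{4.2}$$

**Remark 4.2 (What the learner must assume).** Conditions (ii) and (iii) concern only the true model. The fitted density $\tilde p$ is arbitrary, so the result does not follow from analytic continuation, even when $p$ is Gaussian. Definable links include all polynomials and all feedforward networks with ReLU, leaky ReLU, softplus, sigmoid or tanh activations.

**Remark 4.3 (Proof idea).** Take $W=I$. The conditional density of $Y$ is a sum over the inverse branches $z_i$ of $g$,
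$$\sum_i|\det Dz_i(y)|\;p\big(z_i(y)-x\big).$$
As a function of $x$, each term shows a small window of $p$, and we observe only the superposition of these windows. When $y$ varies, however, the windows slide at different velocities. A Wronskian determinant uses this to separate them up to the relation $\equiv$. Freeness then leaves only one way to glue overlapping windows together.

### 4.2 From identifiability to extrapolation

**Theorem 4.4 (Global extrapolation).** *Under assumptions (i)–(iii) of Thm. 4.1, the two models agree on all of $\mathbb R^d$.*

The model of [14] also contains a linear term, which can be included here.

**Corollary 4.5 (Additional linear term).** *Let $k=m=1$, and suppose that*
$$g(Wx+\eta)+\beta^\top x\ \overset{d}{=}\ \tilde g(\tilde Wx+\tilde\eta)+\tilde\beta^\top x\qquad\text{for all }x\in\mathcal X .$$
*Assume (i) and (ii), that $p$ and $\tilde p$ are continuous, and that $g$ is $C^1$ and not monotone. Then $\tilde\beta=\beta$, and the equality holds for all $x\in\mathbb R^d$.*

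### 4.3 Necessity of the assumptions

Among monotone links, the shape of the noise is irrelevant to extrapolation [14]. Once turning points are allowed, it matters even if the true link is monotone.

**Example 4.6 (Laplace noise).** Let $p(z)=\frac12e^{-|z|}$, $W=1$ and $\mathcal X=(-1,1)$. Set $g(z)=\tilde g(z)=z-1$ for $z\le1$, and
$$g(z)=1-e^{1-z},\qquad \tilde g(z)=1-|1-2e^{1-z}|\qquad\text{for }z>1 .$$
The first link is increasing and the second has one turning point, so both are admissible. For $x\in\mathcal X$, conditionally on $x+\eta>1$, the variable $V=e^{1-x-\eta}$ is uniform on $(0,1)$. So are $1-V$ and $1-|1-2V|$, and hence the two models agree on $\mathcal X$. As $x\to\infty$, the response tends in probability to $1$ under $g$ and to $0$ under $\tilde g$.

Every scalar density that is not free admits a counterexample.

**Theorem 4.7 (Characterization of the noise).** *For a density $p$ on $\mathbb R$, the following are equivalent.*

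(a) *$p$ is free.*

(b) *For every admissible $g:\mathbb R\to\mathbb R$ and every nonempty open interval $\mathcal X$, each admissible model that agrees with $(g,1,p)$ on $\mathcal X$ agrees with it on $\mathbb R$.*

*If (a) fails, then (b) fails already for a second model with the same noise density $p$.*

**Proposition 4.8 (Repeated pieces prevent extrapolation).** *Let $(g,W,p)$ be a model with $p$ continuous and positive. Suppose that $g(\cdot+\tau)=g$ holds on $B+W\mathcal X$ for some open ball $B$, but not on all of $\mathbb R^k$. Then there is a continuous positive density $\tilde p$ such that $(g,W,p)$ and $(g,W,\tilde p)$ agree on $\mathcal X$ but not on $\mathbb R^d$.*

*Such $\tau$ and $B$ exist in each of the following cases:*

(a) *$g$ is piecewise regular but not admissible, and $\mathcal X$ is a sufficiently small ball;*

(b) *$k>m$, $g$ is piecewise affine with finitely many pieces and is not constant along any direction, and $\mathcal X$ is bounded.*

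By (a), the admissible links form the largest class of piecewise regular links for which Thm. 4.4 can hold, even with Gaussian noise. By (b), the restriction $k\le m$ implicit in Defn. 3.1 cannot be avoided for ReLU networks, apart from redundant latent directions.

## 5 Estimation method: Engression with non-monotone links

Engression [14] fits a model $\theta$ by minimizing the average of the energy loss
$$\ell_\theta(x,y)=\mathbb E\|Y'-y\|-\tfrac12\,\mathbb E\|Y'-Y''\|,\qquad Y',Y''\overset{\text{iid}}{\sim}\mathbb P^\theta_x .$$
Our results apply to this estimator without modification.

**Corollary 5.1 (Consistency outside the support).** *Let $\Theta$ be a set of admissible models with fixed $k$ that is compact under locally uniform convergence of $g$, convergence of $W$ and $L^1$ convergence of $p$. Suppose that $\|g(z)\|\le C(1+\|z\|)$ and $\mathbb E\|\eta\|^2\le C$ throughout $\Theta$. Let the true model belong to $\Theta$ and satisfy (ii) and (iii). Assume that $\mathbb E\|X\|<\infty$ and that the support of $X$ has nonempty interior.*

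*If $\hat\theta_n$ minimizes the empirical loss of $n$ i.i.d. observations over $\Theta$, then almost surely $\mathbb P^{\hat\theta_n}_x\to\mathbb P_x$ weakly for every $x\in\mathbb R^d$.*

## 6 Related work

**Pre-additive noise.** The closest work is that of Shen and Meinshausen [14]; see [3] for a recent survey. With a monotone link, (3.1) is also the transformation model studied by Horowitz [8]. Their results do not require freeness, and Thm. 4.7 shows that it is exactly the price of dropping monotonicity. Šola, Shen and Bühlmann [15] study sums of pre-additive terms and address a different question, namely extrapolation from axis-aligned data to combinations of inputs.

**Identifiable representations.** Saengkyongam et al. [12] derive affine identifiability and extrapolation from latent shifts that range over an open set. Like the auxiliary-variable theory of Khemakhem et al. [9], they assume injective mixing. Kivva et al. [10] weaken injectivity for piecewise affine maps with Gaussian mixture latents. We assume no parametric form for the noise.

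**Berkson errors and nonseparable models.** Pre-additive noise is also called Berkson error. Nonparametric results there allow further noise in the response, but use a known error law [4] or an instrument [13]. Without monotonicity, Hoderlein and Mammen [7] identify local averages of marginal effects within the support of the covariates.

**Proof techniques.** Eliminating unknown functions by repeated differentiation goes back to Abel [1]. Related arguments give exponential polynomial solutions in web geometry [11] and for Levi-Civita equations [2]. Lemma A.1 is a version of this classical idea. The exchange of two segments in the proof of Thm. 4.7 parallels the obstruction caused by repeats when strings are reconstructed from their substrings [16].

## 7 Discussion, limitations, and future work

**Interpretation of results.** Extrapolation with pre-additive noise does not require recovering the latent variable from the response. It is enough that the different preimages of a response can be told apart at the level of distributions.

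**Rates.** Our results are qualitative. We expect estimation to become difficult when two branches are nearly parallel or when the relevant region lies far in the tail of the noise, but we prove no rates.

**Higher dimensions.** For $k\ge2$, we do not know whether freeness is necessary, or whether (iii) can be removed from the identification of the noise.

**Other models.** Our guarantees do not cover periodic links, bounded true noise or finitely many covariate values.

## References

[1] N. H. Abel. Méthode générale pour trouver des fonctions d'une seule quantité variable, lorsqu'une propriété de ces fonctions est exprimée par une équation entre deux variables (1823). *Œuvres complètes*, vol. 1.

[2] J. M. Almira and E. V. Shulman. On certain generalizations of the Levi-Civita and Wilson functional equations. *Aequationes Math.*, 2017.

[3] T. Chakraborty, N. Majumdar, Muhsina VS and G. Younes. Engression: Modeling principles, recent advances, and applications to time series forecasting. arXiv:2612.01577, 2026.

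[4] A. Delaigle, P. Hall and P. Qiu. Nonparametric methods for solving the Berkson errors-in-variables problem. *JRSS B*, 2006.

[5] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 1994.

[6] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.

[7] S. Hoderlein and E. Mammen. Identification of marginal effects in nonseparable models without monotonicity. *Econometrica*, 2007.

[8] J. L. Horowitz. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica*, 1996.

[9] I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

[10] B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

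[11] D. Marín, J. V. Pereira and L. Pirio. On planar webs with infinitesimal automorphisms. In *Inspired by S. S. Chern*, 2006.

[12] S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister and J. Peters. Identifying representations for intervention extrapolation. *ICLR*, 2024.

[13] S. M. Schennach. Regressions with Berkson errors in covariates: A nonparametric approach. *Ann. Statist.*, 2013.

[14] X. Shen and N. Meinshausen. Engression: Extrapolation through the lens of distributional regression. *JRSS B*, 2025.

[15] M. Šola, X. Shen and P. Bühlmann. Distributional extrapolation for interactions. arXiv:2608.19849, 2026.

[16] E. Ukkonen. Approximate string-matching with q-grams and maximal matches. *Theoret. Comput. Sci.*, 1992.

[17] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## Appendix A: Proofs

We use two elementary facts.

**(F1)** If $q\in L^1(\mathbb R^k)$ and $q\equiv0$ on $\mathbb R^k$, then $q=0$. Indeed, $L(i\xi)\hat q(\xi)=0$, the zero set of $L(i\xi)$ is nowhere dense, and $\hat q$ is continuous.

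**(F2)** A piecewise regular link has no global period $\tau\ne0$. Otherwise, for almost every $z$, all points $z+n\tau$, $n\in\mathbb Z$, would lie in $\bigcup_iO_i$. Each $O_i$ contains at most one of them, so $g(z)$ would lie in infinitely many $g(O_i)$.

### A.1 Proof of Prop. 3.3

(a) Suppose that $g(\cdot+\tau)=g$ on a ball $D$, with $\tau\ne0$. This is impossible for injective $g$, and it contradicts (F2) for analytic $g$. In the other two cases, shrink $D$ so that $D$ and $D+\tau$ each lie in a single monotone, respectively affine, piece. The two pieces differ because $g$ is injective on each. They then have opposite monotonicity, respectively different linear parts, which is a contradiction.

(b) Let $p$ be analytic. If $p(\cdot+\tau)\equiv p$ on an open set, the same differential equation holds on $\mathbb R^k$. By (F1), $p(\cdot+\tau)=p$, and integrability forces $\tau=0$.

Now fix a rational ball $D$ and $n\in\mathbb N$. Consider the densities for which $L(\partial)(p(\cdot+\tau)-p)=0$ on $D$ for some $\tau$ with $1/n\le\|\tau\|\le n$ and some $L$ of degree at most $n$ with unit coefficient norm. The pairs $(L,\tau)$ range over a compact set, so this set of densities is closed in $L^1$. It contains no analytic density, and analytic densities are dense by Gaussian smoothing. It is therefore nowhere dense. Every density that is not free lies in one of these countably many sets. ∎

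### A.2 Separation of inverse branches

**Lemma A.1 (Elimination).** *Let $U\subset\mathbb R^k$ be open and let $q_1,\dots,q_N\in L^1(\mathbb R^k)$. Let $a_i(t)\in\mathbb R$ and $\zeta_i(t)\in\mathbb R^k$ be smooth on an open interval. Suppose that, for every $t$,*
$$\sum_{i=1}^Na_i(t)\,q_i\big(\zeta_i(t)-\cdot\big)=0\quad\text{as a distribution on }U. \tag{A.1}$$
*Define polynomials in $\xi$ by*
$$R_{li}(t,\xi)=e^{-\xi\cdot\zeta_i(t)}\,\partial_t^{\,l}\big(a_i(t)e^{\xi\cdot\zeta_i(t)}\big),\qquad L_t=\det\big(R_{li}(t,\cdot)\big)_{0\le l<N,\ 1\le i\le N}.$$
*Then $L_t(\partial)q_i=0$ on $\zeta_i(t)-U$ for every $i$. If all $a_i(t)$ are nonzero and the velocities $\zeta_i'(t)$ are pairwise distinct, then $L_t\neq0$.*

*Proof.* We have $R_{0i}=a_i$ and $R_{l+1,i}=\partial_tR_{li}+(\zeta_i'\cdot\xi)R_{li}$. The same recursion governs the $t$-derivatives of the terms in (A.1). Differentiate (A.1) $l$ times, fix $t$, and put $h_i(u)=q_i(\zeta_i(t)-u)$. This gives
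$$\sum_iR_{li}(t,-\partial_u)\,h_i=0\quad\text{on }U,\qquad l=0,\dots,N-1 .$$
These operators commute, so applying the adjugate matrix yields $L_t(-\partial_u)h_i=0$. This is the first claim.

The polynomial $R_{li}$ has degree at most $l$, and its homogeneous part of degree $l$ is $a_i(\zeta_i'\cdot\xi)^l$. By Vandermonde's formula, the part of $L_t$ of degree $N(N-1)/2$ equals
$$\prod_ia_i\ \prod_{i<j}\big((\zeta_j'-\zeta_i')\cdot\xi\big),$$
which is nonzero under the stated conditions. ∎

**Lemma A.2 (Local matching).** *Let $g,\tilde g:\mathbb R^k\to\mathbb R^m$ be admissible, let $f,\tilde f\in L^1(\mathbb R^k)$, and let $U$ be nonempty and open. Suppose that*
$$g_\#f(\cdot-u)=\tilde g_\#\tilde f(\cdot-u)\qquad\text{for all }u\in U .$$
*Then every $z$ in a dense subset of $\mathbb R^k$ satisfies one of the following:*

(A) *$\tilde f\equiv0$ on $z-U$;*

(B) *for some $\tau$, both $\tilde g(z)=g(z+\tau)$ and $\tilde f\equiv f(\cdot+\tau)$ on $z-U$.*

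*Proof.* Fix a nonempty open set $D$. We find such a $z$ in $D$. After shrinking $D$, it lies in one piece of $\tilde g$, so $V=\tilde g(D)$ is an embedded $k$-manifold. Let $\{S_j\}$ be the locally finite family of images of the pieces of both links.

*Choice of a patch.* Shrink $V$ so that it meets only finitely many $S_j$. Embedded submanifolds are locally closed, so each $V\cap S_j$ either has interior in $V$ or is nowhere dense in $V$. After finitely many further shrinkings, each $S_j$ contains $V$ or is disjoint from it. Each $S_j$ containing $V$ defines an *inverse branch* of its link, which is a diffeomorphism from $V$ onto an open subset of $\mathbb R^k$. Let $\zeta_1$ be the branch of $\tilde g$ with values in $D$.

For two branches, the set where their differentials differ is open. We may therefore shrink $V$ to a coordinate ball on which any two branches either differ by a constant or have different differentials at every point. In the first case we call them *parallel*. Two branches of the same link are never parallel: their images are disjoint, so the constant would be nonzero and the link would repeat. Each parallel class thus contains at most one branch of each link.

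*The density identity.* Choose representatives $\zeta_1,\dots,\zeta_N$ of the classes, and set $a_i=|\det D\zeta_i|>0$ in the coordinates of $V$. Parallel branches have the same Jacobian. Equality of the two pushforwards on $V$ therefore gives, for each $u\in U$,
$$\sum_{i=1}^Na_i(y)\,q_i\big(\zeta_i(y)-u\big)=0\qquad\text{for almost every }y\in V. \tag{A.2}$$
Here $q_i$ is a translate of $\tilde f$ minus a translate of $f$, with a term omitted if the class has no branch of the corresponding link. In particular, $q_1=\tilde f$ if $\zeta_1$ is alone in its class, and $q_1=\tilde f-f(\cdot+\tau)$ if $\zeta_1+\tau$ is a branch of $g$.

Integrating (A.2) against a test function of $u$ gives a continuous function of $y$ that vanishes almost everywhere. Hence (A.2) holds as an identity of distributions on $U$ for every $y\in V$.

*Separation.* Fix $y_0\in V$, and choose $v$ outside the finitely many proper subspaces $\ker(D\zeta_i-D\zeta_j)(y_0)$, $i\ne j$. Lemma A.1, applied along $t\mapsto y_0+tv$, gives $q_1\equiv0$ on $\zeta_1(y_0)-U$. So $z=\zeta_1(y_0)$ satisfies (A) or (B). ∎

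Taking $\tilde g=g$ and $f=0$ gives the following special case:
$$g_\#q(\cdot-u)=0\ \text{ for all }u\in U\quad\Longrightarrow\quad q\equiv0\ \text{ near every point}. \tag{A.3}$$
Indeed, the sets $z-U$ cover $\mathbb R^k$ when $z$ ranges over a dense set.

### A.3 Proof of Thm. 4.1

**Step 1: The latent dimension.** The law $\mathbb P_x$ is absolutely continuous with respect to $k$-dimensional Hausdorff measure, and it is carried by countably many $k$-manifolds. For $x\in\mathcal X$, the same holds with $\tilde k$. Hence $\tilde k=k$.

**Step 2: The weights.** Let $v\in\ker\tilde W$. Choose a ball $\mathcal X'\subset\mathcal X$ and $s>0$ with $\mathcal X'+sv\subset\mathcal X$. The second model shows that $\mathbb P_{x+sv}=\mathbb P_x$ on $\mathcal X'$. Thus (A.3) applies to $q=p(\cdot-sWv)-p$ and the open set $W\mathcal X'$. Since $p$ is free, $Wv=0$.

Both kernels have dimension $d-k$, so they coincide, and $\tilde W=AW$ for an invertible $A$. Replace $(\tilde g,\tilde\eta)$ by $(\tilde g(A\,\cdot),A^{-1}\tilde\eta)$, so that $\tilde W=W$. With $U=W\mathcal X$, the hypothesis of Lemma A.2 now holds for $f=p$ and $\tilde f=\tilde p$.

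**Step 3: The link.** Let $Z$ be the dense set given by Lemma A.2. Give each $z\in Z$ the label $*$ in case (A), and otherwise a label $\tau$ from case (B). Suppose that $z-U$ and $z'-U$ intersect. On the intersection:

- labels $\tau\neq\tau'$ would give $p(\cdot+\tau)\equiv p(\cdot+\tau')$, contradicting freeness;
- labels $*$ and $\tau$ would give $p(\cdot+\tau)\equiv0$, contradicting (3.2).

So $z$ and $z'$ have the same label. If $U$ contains a ball of radius $r$, this applies whenever $\|z-z'\|<r$. Any two points of $Z$ are joined by a chain in $Z$ with such steps. Hence the label is constant.

Suppose that the constant label is $*$. Then $\tilde p\equiv0$ near every point. Lemma A.2, with the two models exchanged, gives an open set on which $p\equiv0$ or $p\equiv\tilde p(\cdot+\tau)$. In either case, $p\equiv0$ on a smaller open set, contradicting (3.2).

The label is therefore a single vector $\tau$. So $\tilde g=g(\cdot+\tau)$ on $Z$, and everywhere by continuity. In the original coordinates, this is (4.1) with $b=-A\tau$.

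**Step 4: The noise.** Replace $(\tilde g,\tilde\eta)$ by $(g,\tilde\eta+\tau)$, and put $q=\tilde p-p\in L^1$. Then
$$g_\#q(\cdot-u)=0\qquad\text{for all }u\in U, \tag{A.4}$$
and (4.2) is equivalent to $q=0$. This is immediate if $g$ is injective.

If $k=1$, then (A.3) shows that $q$ locally solves a nontrivial linear ODE with constant coefficients. So $q$ has a real analytic version on $\mathbb R$, and the ODE from any one interval holds everywhere. By (F1), $q=0$.

Finally, let $g$ be definable. We use analytic cell decomposition in $\mathbb R_{\mathrm{an},\exp}$ [5]. It states that, given finitely many definable subsets of $\mathbb R^n$, there is a finite partition of $\mathbb R^n$ into connected analytic cells such that each given set is a union of cells. The partition is cylindrical: the projections of its cells onto any initial block of coordinates are cells, and any two are equal or disjoint.

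Apply this to the graph $\Gamma=\{(g(z),z)\}\subset\mathbb R^m\times\mathbb R^k$. Cells of $\Gamma$ of dimension less than $k$ project to null sets in $\mathbb R^k$. A $k$-dimensional cell of $\Gamma$ projects onto an open subset of $\mathbb R^k$, on part of which $g$ is an embedding. Its projection $S\subset\mathbb R^m$ thus has dimension $k$, and the cell is the graph of an analytic map on $S$.

We obtain finitely many disjoint cells $S$, each analytically identified with a connected open subset of $\mathbb R^k$. Each carries finitely many analytic inverse branches $\zeta_i$. The images of all these branches are disjoint and cover $\mathbb R^k$ up to a null set. After subdividing and discarding lower-dimensional cells, the functions $a_i=|\det D\zeta_i|$ are positive and analytic.

Fix $S$. As in Lemma A.2, equation (A.4) gives
$$\sum_ia_i(y)\,q\big(\zeta_i(y)-\cdot\big)=0\quad\text{on }U,\qquad\text{for all }y\in S .$$
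The differences $\zeta_i-\zeta_j$, $i\neq j$, are analytic and nonconstant. We can therefore choose $y_0$ and $v$ such that the vectors $D\zeta_i(y_0)v$ are distinct. Let $L_y$ be the polynomial of Lemma A.1 for the line $t\mapsto y+tv$ at $t=0$. Its degree is bounded, its coefficients are analytic in $y$, and $L_{y_0}\neq0$.

Fix a ball $B$ with closure in $U$, and let $y_1\in S$. For all $y$ near $y_1$, we have $\zeta_i(y_1)-B\subset\zeta_i(y)-U$, so $L_y(\partial)q=0$ on $\zeta_i(y_1)-B$. A linear functional that annihilates these polynomials $L_y$ annihilates every $L_y$, $y\in S$, by the identity theorem. Hence their span contains $L_{y_0}$. Since $y_1$ was arbitrary,
$$L_{y_0}(\partial)q=0\quad\text{on }\ \textstyle\bigcup_i\zeta_i(S)-B .$$
As $S$ ranges over the finitely many cells, these open sets cover $\mathbb R^k$. The product of the corresponding polynomials shows that $q\equiv0$ on $\mathbb R^k$. By (F1), $q=0$. ∎

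### A.4 Proofs of Thm. 4.4 and Cor. 4.5

For every $x$, equations (4.1) and (4.2) give
$$\tilde g(\tilde Wx+\tilde\eta)\overset d=\tilde g\big(A(Wx+\eta)+b\big)=g(Wx+\eta).$$
This proves Thm. 4.4.

For Cor. 4.5, choose $z_0$ with $g'(z_0)=0$, and let $y_0=g(z_0)$. By (3.2) and continuity, $p(z_0-Wx)>0$ on a nonempty open set $\mathcal X'\subset\mathcal X$. For any $M$ and all small $\varepsilon$, the set $\{|g-y_0|\le\varepsilon\}$ contains $(z_0-M\varepsilon,z_0+M\varepsilon)$. Hence
$$\varepsilon^{-1}\Pr\big(|g(Wx+\eta)-y_0|\le\varepsilon\big)\to\infty\qquad\text{as }\varepsilon\to0,\ \text{ for }x\in\mathcal X'.$$

The images of the pieces of $\tilde g$ form a locally finite family of open subsets of $\mathbb R$. The union $C$ of their boundaries is thus closed and nowhere dense. Outside $C$, the variable $\tilde g(\tilde Wx+\tilde\eta)$ has a continuous density. It follows that $y_0+(\beta-\tilde\beta)^\top x\in C$ for all $x\in\mathcal X'$, which forces $\beta=\tilde\beta$. Subtract the linear term and apply Thm. 4.4. ∎

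### A.5 Proof of Thm. 4.7

Thm. 4.4 shows that (a) implies (b). Suppose that $p$ is not free. Then $L(\partial)(p(\cdot+\tau)-p)=0$ on an open interval $D$. We may assume that $\tau>0$ and that $N=\deg L\ge1$. Let $\mathcal E$ be the $N$-dimensional, translation-invariant space of solutions of $L(\partial)f=0$ on $\mathbb R$. For some $e\in\mathcal E$,
$$p(\cdot+\tau)-p=e\quad\text{almost everywhere on }D. \tag{A.5}$$
We construct two zigzags that $\mathcal E$ cannot distinguish, place them a distance $\tau$ apart, and exchange them.

**Step 1: A flow with conserved quantities.** Let $f_1,\dots,f_N$ be a basis of $\mathcal E$. Define an analytic vector field on $\mathbb R^{N+1}$ by
$$v_i(w)=(-1)^i\det\big(f_l(w_j)\big)_{1\le l\le N,\ j\ne i},\qquad i=0,\dots,N .$$
No $v_i$ vanishes identically, because the $f_l$ are linearly independent. Expanding a determinant with a repeated row gives $\sum_iv_i(w)f(w_i)=0$ for all $f\in\mathcal E$. The local flow $\Phi_s$ of $v$ therefore conserves $\sum_iF(w_i)$ whenever $F'\in\mathcal E$.

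**Step 2: Two zigzags.** Choose $b_0<\dots<b_{2N+2}$ in $D$ such that $I=[b_0,b_{2N+2}]$ has length less than $\tau$. Let $G:I\to[0,1]$ interpolate linearly between the values $0$ at the even-indexed points and $1$ at the odd-indexed points. Collect its $N+1$ increasing inverse branches in $z^+:[0,1]\to\mathbb R^{N+1}$ and its decreasing ones in $z^-$.

Each map $b\mapsto z^\pm(1/2)$ is linear and surjective. For a generic choice of $b$, all coordinates of $v(z^\pm(1/2))$ are therefore nonzero, and the gaps $b_{j+1}-b_j$ are pairwise distinct. Fix such a $b$, and put
$$w^\pm(y)=\Phi_{\varepsilon y(1-y)}\big(z^\pm(y)\big).$$
These maps are analytic, equal $z^\pm$ at $y=0$ and $y=1$, and tend to $z^\pm$ in $C^1[0,1]$ as $\varepsilon\to0$. For small $\varepsilon>0$, they are the inverse branches of a second zigzag $\tilde G:I\to[0,1]$ with the same turning points.

For $F'=f\in\mathcal E$ and bounded continuous $\varphi$, a change of variables gives
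$$\int_I\varphi(G)\,f=\int_0^1\varphi(y)\,\frac{d}{dy}\sum_i\Big[F\big(z^+_i(y)\big)-F\big(z^-_i(y)\big)\Big]\,dy .$$
The same formula holds for $\tilde G$ and $w^\pm$. By Step 1,
$$\int_I\varphi(G)\,f=\int_I\varphi(\tilde G)\,f\qquad\text{for all }f\in\mathcal E. \tag{A.6}$$

For small $\varepsilon$, no two of the $4N+4$ branches of $G$ and $\tilde G$ differ by a constant on any interval. Indeed, $w_i^\pm-z_i^\pm$ is analytic, vanishes at $0$, and equals $\frac\varepsilon4v_i(z^\pm(1/2))+O(\varepsilon^2)\neq0$ at $1/2$. Every other pair has different derivatives everywhere, since the gaps are distinct.

**Step 3: The exchange.** For $z\in I$, set
$$g(z)=G(z),\quad g(z+\tau)=\tilde G(z),\qquad\quad \tilde g(z)=\tilde G(z),\quad\tilde g(z+\tau)=G(z).$$
Both zigzags vanish at the endpoints of $I$. Outside $I\cup(I+\tau)$, extend both links continuously by the same negative function, consisting of four affine pieces with distinct nonzero slopes. By Step 2, the links are admissible and $g\ne\tilde g$.

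Choose $\mathcal X=(-\delta,\delta)$ with $I-\mathcal X\subset D$. For $x\in\mathcal X$, equations (A.5) and (A.6) give
$$\mathbb E\,\varphi\big(g(x+\eta)\big)-\mathbb E\,\varphi\big(\tilde g(x+\eta)\big)=\int_I\big[\varphi(\tilde G(z))-\varphi(G(z))\big]\,e(z-x)\,dz=0 .$$
So $(g,1,p)$ and $(\tilde g,1,p)$ agree on $\mathcal X$.

Suppose that they agreed on $\mathbb R$. Taking $\varphi(y)=y$ on $[0,1]$, the compactly supported function $h=g-\tilde g$ would satisfy $\int h(z)p(z-x)\,dz=0$ for all $x$. Since $\hat p$ is nonzero near the origin, the entire function $\hat h$ would vanish on an interval. Then $h=0$, a contradiction. ∎

### A.6 Proof of Prop. 4.8

Choose $z_0$ with $g(z_0+\tau)\ne g(z_0)$. There is a bounded continuous $\varphi_0$ such that $\varphi_0(g(z+\tau))>\varphi_0(g(z))$ for $z$ near $z_0$. Let $c$ be the centre of $B$, and choose $x_0$ with $c+Wx_0=z_0$. Let $\psi\ge0$ be a nonzero smooth function supported in a sufficiently small neighbourhood of $c$.

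For small $\varepsilon>0$, the function $\tilde p=p+\varepsilon(\psi(\cdot-\tau)-\psi)$ is a continuous positive density. Replacing $p$ by $\tilde p$ changes $\mathbb E\,\varphi(g(Wx+\eta))$ by
$$\varepsilon\int\big[\varphi(g(z+Wx+\tau))-\varphi(g(z+Wx))\big]\,\psi(z)\,dz .$$
This is zero for every $\varphi$ when $x\in\mathcal X$. It is positive for $\varphi=\varphi_0$ and $x=x_0$.

In case (a), $g(\cdot+\tau)=g$ holds on some ball for some $\tau\ne0$, and it fails globally by (F2). That ball contains $B+W\mathcal X$ for a suitable $B$ if $\mathcal X$ is small.

In case (b), the boundaries of the pieces lie in finitely many hyperplanes, so some piece contains arbitrarily large balls. Its linear part has a kernel vector $v\ne0$, because $k>m$. Since $g$ is not constant along $v$, some $\tau\in\mathbb Rv$ is not a global period. Choose $B$ so that both $B+W\mathcal X$ and its translate by $\tau$ lie in that piece. ∎

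### A.7 Proof of Cor. 5.1

If $\theta_n\to\theta$ in $\Theta$, then $\mathbb P_x^{\theta_n}\to\mathbb P_x^\theta$ weakly, with uniformly bounded second moments. So $\theta\mapsto\ell_\theta(x,y)$ is continuous. It has an integrable envelope of the form $C'(1+\|x\|+\|y\|)$.

A class of functions that is continuously indexed by a compact metric space and has an integrable envelope obeys the uniform strong law of large numbers [17, Example 19.8]. Almost surely, every limit point $\theta$ of $(\hat\theta_n)$ therefore minimizes the population loss.

The energy score is strictly proper on laws with a finite first moment [6]. Hence $\mathbb P^\theta_x=\mathbb P_x$ for almost every $x$ under the law of $X$. Both sides are weakly continuous in $x$, so they agree on the support of $X$. By Thm. 4.4, they agree on $\mathbb R^d$. Every subsequence of $(\hat\theta_n)$ has such a limit point, and the claim follows. ∎
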